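# Error exponents for noisy minimization of discontinuous Besov functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yakowitz and Kollier (1992) bounded the probability that random search, after $n$ noisy measurements of a bounded measurable function, selects a point more than $\varepsilon$ above the essential minimum. The exponent in their bound is $o(\sqrt n)$. We determine how far it can be raised when the domain is $[0,1]^d$, the search may use the geometry of the domain freely, and the function lies in a Besov space $B^s_{p,r}$, $1\le p<\infty$. Under independent Gaussian noise of variance $\sigma^2$, the best exponent that can be guaranteed asymptotically for every bounded member of the space is
$$\frac{\gamma^2\varepsilon^2}{2\sigma^2}\,\frac{n}{\log^2 n}.$$
Here $\gamma=1$ if $s<d/p$, and $\gamma=1+r'/p$ if $s=d/p$ and $r>1$, with $r'$ conjugate to $r$. Thus subcritical smoothness gains nothing to leading order, while critical smoothness gains a constant factor, equal to four for the Sobolev space $H^{d/2}$. In the remaining cases the space embeds in the continuous functions, and any exponent $o(n)$ is attainable. One algorithm attains all the finite constants. The lower bound also holds for two-valued observations, up to a factor that tends to one as $\varepsilon/\sigma\to0$.

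*AMS Subject Classifications:* 62L05, 62G20, 60F10, 46E35.

*Key words:* Random search; large deviations; Besov spaces; sequential design.

## 1. Background and objectives

Random search asks almost nothing of the function to be minimized. For that reason Yakowitz and Kollier (1992) used it to learn blackjack standing numbers, a task whose objective is discontinuous and is seen only through noise. By time $n$ their rule has drawn $\mathrm{NP}(n)$ points from a Euclidean domain and measured each at least $N(n)$ times. Their inequality (2.8) says that the apparently best point $X(n)$ satisfies
$$P[f(X(n))>f_{\min}+\varepsilon]\le K\,\mathrm{NP}(n)\,e^{-cN(n)}+(1-q)^{\mathrm{NP}(n)}, \tag{1.1}$$
where $f_{\min}$ is the essential minimum and $q$ is the chance of drawing a good point. Since $\mathrm{NP}(n)N(n)=o(n)$, the exponent is $o(\sqrt n)$ whenever $q<1$.

Much more is now known about the model in which each new point is an independent draw from an unstructured reservoir. Grossman and Moshkovitz (2016) introduced a moving rejection threshold that gives an exponent of order $n/\log^2n$. Gong and Sellke (2023), working with Bernoulli observations, gave a complete analysis, proved this order optimal, and found the constant. Zhao et al. (2023) obtained exponents linear in $n$, up to logarithmic factors, without knowledge of $\varepsilon$ or $n$.

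The reservoir lower bound does not settle how far (1.1) can be improved, because a Euclidean domain is not a reservoir. A search can stratify its points, refine near promising ones, and pool measurements from neighbours. Even a merely measurable function is nearly constant on most small cubes, and an objective with jumps may still have bounded variation or some fractional derivatives. The theory that exploits such structure is mostly concerned with continuous objectives; see Bull (2011) and Wang et al. (2018). The closest work is that of Singh (2021), who found minimax regret rates over $B^s_{p,r}$ for $s>d/p$. He set aside $s\le d/p$, where the worst-case regret degenerates.

For a fixed bounded function and a fixed $\varepsilon$, however, (1.1) shows that the range $s\le d/p$ is far from degenerate. We find its optimal exponent for Gaussian noise. Below the critical index, no use of the geometry improves on unstructured search. At the critical index the order remains $n/\log^2n$, but the constant jumps, by an amount that depends even on the fine index $r$.

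Section 2 describes an algorithm and proves the attainable exponent. Section 3 shows that no strategy does better. Section 4 specializes the results to familiar classes.

The paper thus makes two contributions: (1) a sharp lower bound that holds against every strategy, for every space with $\gamma<\infty$; and (2) an algorithm that beats the unstructured constant by exactly the permitted factor at critical smoothness. The case $\gamma=1$ of our attainability theorem is essentially the Gong–Sellke rate in the present setting, and is included for completeness.

## 2. Stochastic minimization over a cube

### 2.1. The statistical setting

The domain is $D=[0,1]^d$, with Lebesgue measure. The objective $f$ is a bounded Borel function with essential infimum $f_{\min}$. At time $t$ a *strategy* chooses any point $x(t)\in D$, using the past and independent randomization, and observes $y(t)$. After $n$ observations it recommends a point $X(n)$.

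Given the past and $x(t)$, the law of $y(t)$ depends only on $x(t)$. We assume that the noise $w(t)=y(t)-f(x(t))$ satisfies
$$E[e^{\lambda w(t)}\mid x(t)]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all real }\lambda. \tag{2.1}$$
This covers $N(0,\sigma^2)$ noise and, by Hoeffding (1963), centred noise confined to an interval of length $2\sigma$. Yakowitz and Kollier ask only for orthogonality of the noise at distinct points; we use conditional independence. Performance is measured by
$$I(f,\varepsilon)=\liminf_{n\to\infty}\frac{\log^2n}{n}\,\log\frac1{P[f(X(n))>f_{\min}+\varepsilon]}.$$

Let $s>0$, $1\le p<\infty$, $1\le r\le\infty$ and $1/r+1/r'=1$. Fix an integer $k>s$, and let $\omega_k(f,h)_p$ be the $k$th modulus of smoothness in $L^p(D)$. The Besov space $B^s_{p,r}$ consists of the functions for which
$$\|f\|=\|f\|_p+\big\|\big(2^{js}\omega_k(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell^r}$$
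is finite. It is a Banach space when functions equal almost everywhere are identified. Define
$$\gamma=\begin{cases}1,& s<d/p,\\ 1+r'/p,& s=d/p,\ r>1,\\ \infty,&\text{otherwise.}\end{cases} \tag{2.2}$$

We use one result from approximation theory (DeVore and Popov (1988)). For $f\in L^p(D)$ and each $i\ge0$, there is a function $S_i$ that is a polynomial of degree less than $k$ in each variable on every dyadic cube of side $2^{-i}$, and satisfies
$$\|f-S_i\|_p\le K\,\omega_k(f,2^{-i})_p. \tag{2.3}$$
Throughout, $K$ and $c$ denote positive constants that may change from line to line and do not depend on the quantities tending to infinity.

### 2.2. A stratified search algorithm

#### 2.2.1. Ingredients

Time is divided into epochs $L<t\le2L$, where $L$ runs through the powers of two. At time 1, and in the finitely many epochs too short for what follows, we sample uniformly at random. Put
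$$G=\lceil\log\log L\rceil,\qquad H=\lfloor L/\log L\rfloor,\qquad M=L/(\log L)^{3/2}.$$

(i) A *trial* is a triple $(m,\alpha,\beta)$. Here $m$ is the least power of $2^d$ not below $M^{i/G}$, for some $i\in\{1,\dots,G\}$, and $\alpha<\beta$ are multiples of $1/G$ in $[-G,G]$. There are $O(G^5)$ trials.

(ii) The *slope*, *initial sample size* and *boundary* of a trial are
$$a=\frac{\beta-\alpha}{\log m},\qquad t_0=\lceil H/m\rceil,\qquad \tau(t)=\alpha+a\log(t/t_0)-t^{-1/4}.$$
For large $L$,
$$t_0\ge c\sqrt{\log L},\qquad mt_0\le2H,\qquad \tau(H)\le\beta. \tag{2.4}$$

A boundary that moves with $\log t$ is the idea of Grossman and Moshkovitz (2016) and Gong and Sellke (2023). Stratification will let us use fewer points, and hence a steeper slope.

#### 2.2.2. The steps of an epoch

Carry out the trials in order of decreasing slope, abandoning whatever is unfinished when the epoch ends. Each trial consists of Steps 1–3.

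1. Divide $D$ into $m$ equal dyadic cubes. From each in turn, draw one point uniformly and apply Steps 2 and 3 to it.

2. Measure the point repeatedly, and let $\bar y_t$ be the mean of its first $t$ measurements. *Discard* it at the first $t\in[t_0,H]$ with $\bar y_t>\tau(t)$.

3. If there is no such $t$, *accept* the point with *score* $\bar y_H$ and end the trial. The trial also ends if all $m$ points are discarded.

4. The recommendation $X(n)$ is the point of least score among those accepted by time $n$ in epochs with $L\ge n/(\log n)^{1/4}$. If there is none, put $X(n)=x(1)$.

5. When all trials are finished, spend the rest of the epoch measuring the current recommendation. These measurements do not alter any score.

The algorithm does not use $\varepsilon$, $\sigma$, $s$, $p$, $r$ or a time horizon.

### 2.3. An attainability theorem

**Theorem 1.** *Assume (2.1). For every bounded Borel $f\in B^s_{p,r}$ and every $\varepsilon>0$, the algorithm of Section 2.2 satisfies*
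$$I(f,\varepsilon)\ge\frac{\gamma^2\varepsilon^2}{2\sigma^2}.$$
*With $\gamma=1$, this holds for every bounded Borel $f$.*

The first lemma is a discrete relative of the exponential integrability theorem of Trudinger (1967). For $\delta>0$ and a cube $C$, let $\pi(C)$ be the fraction of $C$ on which $f>f_{\min}+\delta$.

**Lemma 1.** *Let $f\in B^{d/p}_{p,r}$ be bounded, let $\delta>0$, and let $0<\kappa<r'/p$. For all large $m=2^{jd}$, at least $cm$ of the dyadic cubes of side $2^{-j}$ have $\pi(C)\le\exp(-m^\kappa)$.*

**Proof.** By (2.3), the sequence $v_i=2^{id/p}\|f-S_i\|_p$ belongs to $\ell^r$. Suppose that $S$ is piecewise polynomial, of bounded degree, on the dyadic cubes of side $2^{-i}$, where $i\ge j$. Equivalence of norms on polynomials gives $\sup_C|S|\le K2^{id/p}\|S\|_{L^p(C)}$. Averaging over the $m$ cubes $C$ and using Hölder's inequality, we get
$$\frac1m\sum_C\sup_C|S|\le K\,2^{id/p}m^{-1/p}\|S\|_p. \tag{2.5}$$

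Let $\bar f$ equal, on each $C$, the mean of $f$ over $C$. Then $\bar f\to f$ in $L^p$ as $j\to\infty$. Put $J=j+\lceil2m^\kappa\rceil$, and apply (2.5) to $S_j-\bar f$ and to each $S_{i+1}-S_i$ with $j\le i<J$. This gives
$$\frac1m\sum_C\sup_C|S_J-\bar f|\le K\|S_j-\bar f\|_p+Km^{-1/p}\sum_{i=j}^Jv_i\le o(1)+Km^{\kappa/r'-1/p}=o(1).$$
So $|S_J-\bar f|\le\delta/4$ throughout all but $o(m)$ cubes.

The set $\{f\le f_{\min}+\delta/4\}$ has some measure $q>0$. Hence $\bar f\le f_{\min}+\delta/2$ on at least $(q-o(1))m$ cubes. On a cube with both properties, $S_J\le f_{\min}+3\delta/4$, and Markov's inequality gives
$$\pi(C)\le m(4/\delta)^p\|f-S_J\|_p^p\le K2^{-(J-j)d}\le\exp(-m^\kappa)$$
for large $m$. □

For the analysis, imagine that all points of all trials, and $H$ measurements at each, are generated independently in advance. Let $W(a_*)$ be the number of observations needed to complete every trial of slope at least $a_*$, ignoring the end of the epoch.

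**Lemma 2.** *Put $\eta=(1+\log G)/G$ and $\lambda=(1-\eta)^2a_*^2/(2\sigma^2)$. For large $L$, all $a_*>0$ and all $u\ge0$,*
$$P[W(a_*)>u]\le\exp\{-\lambda(u-KG^6H)+KG^5M/\log L\}.$$

**Proof.** Fix a point in a trial of slope $a\ge a_*$. If it is discarded at a sample size $T\ge Gt_0$, then $\bar y_T-\bar y_t>\tau(T)-\tau(t)$ for $t_0\le t<T$. Summing, and comparing the sums with integrals, we find for large $G$ that
$$Z:=\sum_{t=t_0}^{T-1}(\bar y_T-\bar y_t)>aT\int_{1/G}^1\log\frac1v\,dv+T^{3/4}\int_{1/G}^1(v^{-1/4}-1)\,dv\ge(1-\eta)aT+\tfrac14T^{3/4}.$$

The value of $f$ at the point cancels from $Z$, which is therefore a linear combination of the noise variables. The sum of its squared coefficients is
$$\sum_{t_0\le t,t'<T}\Big(\frac1{\max(t,t')}-\frac1T\Big)\le\sum_{t=1}^T\frac{2t-1}{t}-T\le T.$$
By (2.1), the probability of a discard at $T$ is at most $\exp\{-\lambda T-\sqrt T/(32\sigma^2)\}$.

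Let $T'$ be the sample size at discard if this is at least $Gt_0$. Put $T'=0$ for an earlier discard or an acceptance. By (2.4),
$$Ee^{\lambda T'}\le1+\sum_{T\ge Gt_0}e^{-\sqrt T/(32\sigma^2)}\le1+1/\log L$$
for large $L$. There are $O(G^5M)$ points in all, and their variables $T'$ are independent.

In each trial, earlier discards use at most $Gt_0m\le2GH$ observations, and an accepted point uses $H$. Hence $W(a_*)\le KG^6H+\sum T'$. Markov's inequality for $\exp(\lambda\sum T')$ completes the proof. □

**Proof of Theorem 1.** If $s>d/p$, then $B^s_{p,r}\subset B^{d/p}_{p,1}$. So we need only treat arbitrary bounded Borel $f$ with $\gamma=1$, and $f\in B^{d/p}_{p,r}$ with $\gamma=1+r'/p\le\infty$. In the first case put $\theta=1$. In the second, fix $\theta\in(1/\gamma,1)$ and $\kappa$ with $1/\theta<1+\kappa<\gamma$. Fix $0<\delta<\varepsilon/8$.

In each long epoch, single out a trial with $i=\lceil\theta G\rceil$ and
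$$2\delta\le\alpha-f_{\min}\le3\delta,\qquad\varepsilon-3\delta\le\beta-f_{\min}\le\varepsilon-2\delta.$$
Its slope $a_*$ is $O(1/\log L)$ and is at least $(\varepsilon-6\delta)/((\theta+o(1))\log L)$.

*This trial almost certainly accepts a point.* For large $L$ its boundary stays above $f_{\min}+3\delta/2$. A point with $f\le f_{\min}+\delta$ is therefore discarded with probability at most
$$\sum_{t\ge t_0}e^{-t\delta^2/(8\sigma^2)}\le e^{-ct_0}\le\tfrac12.$$
In the first case, $\sum_C(1-\pi(C))\ge cm$ and $m\ge M$. So all points are discarded with probability at most $\prod_C\big(1-\frac12(1-\pi(C))\big)\le e^{-cM}$. In the second case, Lemma 1 bounds this probability by
$$(e^{-m^\kappa}+e^{-ct_0})^{cm}\le\exp\{-c\min(m^{1+\kappa},H)\}\le e^{-cM},$$
because $m^{1+\kappa}\ge M^{\theta(1+\kappa)}\ge M$.

*The trial is seldom delayed.* Call an accepted point *satisfactory* if its score is at most $f_{\min}+\varepsilon-2\delta$. By (2.4), any point accepted in the chosen trial is satisfactory. Put $c_*=(\varepsilon-6\delta)^2/(2\sigma^2\theta^2)$. Since $M$ is of larger order than $L/\log^2L$, the preceding bound and Lemma 2 give, uniformly in $0\le u\le L$,
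$$P[\text{the first }u\text{ observations of the epoch yield no satisfactory point}]\le\exp\Big\{-\frac{c_*u-o(L)}{\log^2L}\Big\}. \tag{2.6}$$

*Combining epochs.* Fix an integer $J$. Apply (2.6) to the epoch containing $n$ and to the $J$ epochs before it. For large $n$, all of them count in Step 4. Their trials are independent, and together they contain at least $(1-2^{-J})n$ of the first $n$ observations. So the probability that none supplies a satisfactory point is at most
$$\exp\{-(1-2^{-J}-o(1))\,c_*n/\log^2n\}.$$

Otherwise $X(n)$ is satisfactory. It can then be in error only if some point in an epoch counted in Step 4 has $\bar y_H$ more than $2\delta$ below its true value. There are $O(n)$ such points, each with $H\ge cn/(\log n)^{5/4}$. This event has probability at most $Kn\exp\{-cn/(\log n)^{5/4}\}$, which is negligible.

Thus $I(f,\varepsilon)\ge(1-2^{-J})c_*$. Let $J\to\infty$ and $\delta\to0$, and in the second case let $\theta\downarrow1/\gamma$. □

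**Remark 1.** The algorithm also learns in the time-average sense of Yakowitz and Kollier. Take $a_*=1/(G\log L)$, which is below every slope, and $u=L/G$ in Lemma 2. By the Borel–Cantelli lemma, almost surely all but $o(n)$ of the first $n$ observations are made in Step 5. Theorem 1 and the same lemma give $f(X(n))\to f_{\min}$. Hence $n^{-1}\sum_{t\le n}f(x(t))\to f_{\min}$ almost surely.

**Remark 2.** When $\gamma=\infty$, every member of the space agrees almost everywhere with a continuous function (Triebel (1983)). Given $n$, draw one point from each of $m$ equal cubes, measure each $\lfloor n/m\rfloor$ times, and recommend the best. For large $m$, some cube has $f<f_{\min}+\varepsilon/2$ almost everywhere, so the error probability is at most $2m\,e^{-cn/m}$. Letting $m\to\infty$ slowly gives any prescribed exponent $o(n)$.

## 3. A limit on every strategy

### 3.1. Background for the lower bound

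We consider two noise models, both satisfying (2.1).

- In the *Gaussian model*, $w(t)$ is $N(0,\sigma^2)$. Put $\sigma_*=\sigma$.
- In the *two-valued model*, $y(t)=\pm\sigma$ with mean $f(x(t))$. Here we assume $4\varepsilon<\sigma$ and put $\sigma_*=\sigma-4\varepsilon$. This model has the bounded noise required by Yakowitz and Kollier.

The strategy is now arbitrary. It may know $\varepsilon$, the space and the noise model, and it may be told $n$ in advance.

**Theorem 2.** *Suppose that $\gamma<\infty$, $\varepsilon>0$ and $0<\zeta<1$. In either model, for every strategy there is a Borel function $f:D\to[0,4\varepsilon]$, with $\|f\|\le\zeta$ and vanishing outside a set of measure at most $\zeta$, such that*
$$I(f,\varepsilon)\le\frac{\gamma^2\varepsilon^2}{2\sigma_*^2}.$$

As in Gong and Sellke (2023), we compare the true experiment with an artificial one in which a point looks worse the more often it is measured. The new difficulty is that the strategy can place its points arbitrarily close together, while the artificial data must still be explained by a single function of small norm.

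We therefore count earlier visits to a neighbourhood and average over very many neighbourhood sizes. At most sizes the sampled points fall into well-separated clusters, whatever the strategy has done. The averaging also makes the norm small, as in the logarithmic test functions of Moser (1971).

### 3.2. A family of hard objective functions

Distances below are in the maximum norm. Fix $b>0$ and $0<\theta<1/\gamma$. For a large integer $N$, redefine
$$m=\lceil N^\theta\rceil,\qquad t_0=N/m,\qquad a=b/\log m,\qquad g(t)=a\max\{0,\log(t/t_0)\}.$$
Thus $g(N)=b$. Put $U=\lceil N^{1-\theta}/\log^4N\rceil$ and $\rho_u=16^{-u}$. For any sequence $x(1),\dots,x(N)$ in $D$, let
$$\nu_u(t)=\#\{i\le t:|x(i)-x(t)|\le3\rho_u\},\qquad h(t)=\frac1U\sum_{u=U+1}^{2U}g(\nu_u(t)). \tag{3.1}$$
Note that $h(t)\in[0,b]$ depends only on $x(1),\dots,x(t)$.

**Lemma 3.** *There are finite families $\Phi_N$ of $C^\infty$ functions from $D$ to $[0,b]$ with the following properties as $N\to\infty$. All estimates are uniform over the family and over sequences.*

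(i) *For every sequence $x(1),\dots,x(N)$, some $\varphi\in\Phi_N$ satisfies*
$$\sum_{t=1}^N\big(h(t)-\varphi(x(t))\big)^2\le(1+o(1))\,a^2N,$$
*and also $\varphi(x)\ge b-o(1)$ at every point $x$ that occurs at least $N/\log^3N$ times in the sequence.*

(ii) $\log|\Phi_N|=O(N/\log^3N)$.

(iii) *Each $\varphi\in\Phi_N$ vanishes outside a set of measure $o(1)$. For every fixed $A\in C^\infty(D)$, we have $\|A\varphi\|=o(1)$.*

**Proof.** *Clusters.* Fix a sequence and put $\eta=(\log N)^{-6}$. Call the index $t$ *regular at level $u$* if
$$\#\{i\le N:|x(i)-x(t)|\le16\rho_u\}\le(1+\eta)\,\#\{i\le N:|x(i)-x(t)|\le\rho_u\}.$$
These counts lie between $1$ and $N$, and $16\rho_u=\rho_{u-1}$. So each index is irregular at no more than $\log N/\log(1+\eta)\le2\log^7N$ levels.

Fix $u$ and write $\rho=\rho_u$. The points of two regular indices cannot be at a distance in $(2\rho,15\rho]$. If they were, their $\rho$-balls would be disjoint, and each would lie in the $16\rho$-ball about the other point. Each $\rho$-ball would then hold at most $\eta$ times as many indices as the other, which is impossible.

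The regular indices therefore split into classes. Distances are at most $2\rho$ within a class and exceed $15\rho$ between classes. For each class $\Gamma$, choose one of its points $z_\Gamma$, and put
$$S_\Gamma=\{i\le N:|x(i)-z_\Gamma|\le5\rho\},\qquad T_\Gamma=|S_\Gamma|.$$
The sets $S_\Gamma$ are disjoint. By regularity, all but $\eta T_\Gamma$ of the indices in $S_\Gamma$ have points within $\rho$ of $z_\Gamma$.

For $t\in\Gamma$, the $3\rho$-ball about $x(t)$ contains the $\rho$-ball about $z_\Gamma$ and lies in the $5\rho$-ball. Hence, if $t$ is the $j$th smallest element of $S_\Gamma$,
$$j-\eta T_\Gamma\le\nu_u(t)\le j. \tag{3.2}$$

*The functions.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(x)=1$ for $|x|\le3$ and $\psi(x)=0$ for $|x|\ge4$. Let $z'_\Gamma$ be the centre of a dyadic cube of side $\rho$ containing $z_\Gamma$. Define
$$\varphi_u(x)=\sum_{\Gamma:\,T_\Gamma>t_0}g(T_\Gamma/e)\,\psi\Big(\frac{x-z'_\Gamma}{\rho}\Big),\qquad\varphi=\frac1U\sum_{u=U+1}^{2U}\varphi_u.$$
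The function $\varphi_u$ is a sum of at most $m$ bumps with disjoint supports, so it takes values in $[0,b]$. For every class $\Gamma$ and every $t\in\Gamma$, we have $\varphi_u(x(t))=g(T_\Gamma/e)$. Let $\Phi_N$ be the set of all functions $\varphi$ obtained as the sequence varies.

*Proof of* (i). Consider a class at level $u$, and write $T=T_\Gamma$. If $T\le t_0$, then $g(\nu_u(t))=\varphi_u(x(t))=0$ on the class.

Suppose that $T>t_0$. We have $|g(j)-g(T/e)|\le a|1+\log(j/T)|$. The function $(1+\log v)^2$ has integral $1$ over $(0,1]$. It decreases to $0$ and then increases to $1$, so comparison with the integral gives
$$\sum_{j=1}^T\big(g(j)-g(T/e)\big)^2\le a^2(T+1).$$

We now replace each rank $j$ by the corresponding $\nu_u(t)$. If $j\ge\sqrt\eta\,T$, then by (3.2) this changes $g$ by at most $2a\sqrt\eta$, and the squared term by at most $4ab\sqrt\eta$. There are at most $\sqrt\eta\,T$ other terms, each at most $b^2$. Since $a\le b$,
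$$\sum_{t\in\Gamma}\big(g(\nu_u(t))-\varphi_u(x(t))\big)^2\le a^2(T+1)+5b^2\sqrt\eta\,T.$$

Sum over classes, allow $b^2$ for each irregular pair $(t,u)$, and average over levels. Convexity of the square gives
$$\sum_{t=1}^N\big(h(t)-\varphi(x(t))\big)^2\le a^2(N+m)+\frac{5b^2N}{\log^3N}+\frac{2b^2N\log^7N}{U}=(1+o(1))\,a^2N.$$

If $x(t)$ occurs at least $N/\log^3N$ times, then its class has $T_\Gamma\ge N/\log^3N$ at every level where $t$ is regular. Consequently
$$\varphi(x(t))\ge\Big(1-\frac{2\log^7N}{U}\Big)\big(b-a(1+3\log\log N)\big)=b-o(1).$$

*Proof of* (ii). Call a dyadic cube of side $\rho_u$ *crowded* if more than $t_0$ indices have points within $5\rho_u$ of it. A point is this close to at most $12^d$ such cubes, so each level has at most $12^dm$ crowded cubes.

The cube of side $\rho_{u-1}$ containing a crowded cube is itself crowded. Thus, given the crowded cubes at level $u-1$, there are at most $2^{192^dm}$ possibilities at level $u$. Levels $1,\dots,2U$ together admit at most $e^{KmU}$ configurations.

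Every bump is centred in a crowded cube, and distinct bumps at one level use distinct cubes. So $\varphi$ is determined by the configuration and by one number in $\{0,\dots,N\}$ for each crowded cube. This gives $\log|\Phi_N|\le KmU\log N=O(N/\log^3N)$.

*Proof of* (iii). The support of $\varphi_u$ has measure at most $m(8\rho_u)^d$. The sum of these bounds over $u>U$ tends to zero. This proves the first assertion and shows that $\|A\varphi\|_p\to0$.

The derivatives of $A\varphi_u$ of order $k$ are bounded by $K\rho_u^{-k}$. Hence
$$\omega_k(A\varphi_u,2^{-j})_p\le K(m\rho_u^d)^{1/p}\min\{1,(2^{-j}/\rho_u)^k\}.$$
Put $\xi_i=\min\{2^{is},2^{-i(k-s)}\}$, which is summable over $i\in\mathbb Z$. Then
$$2^{js}\omega_k(A\varphi,2^{-j})_p\le\frac{Km^{1/p}}U\sum_{u=U+1}^{2U}\rho_u^{d/p-s}\,\xi_{j-4u}.$$
By Young's convolution inequality, the $\ell^r$ norm of the left side is at most
$$Km^{1/p}U^{-1}\big\|(\rho_u^{d/p-s})_{U<u\le2U}\big\|_{\ell^r}.$$

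If $s<d/p$, this tends to zero because of the factor $16^{-U(d/p-s)}$. If $s=d/p$, it equals $Km^{1/p}U^{-1/r'}$. That tends to zero because $\theta/p<(1-\theta)/r'$, which is precisely the condition $\theta<1/\gamma$. □

### 3.3. The change of measure

Write $P_f$ for the law of the experiment with objective $f$.

**Proposition.** *Suppose that $\gamma<\infty$, $\varepsilon<b\le2\varepsilon$ and $0<\theta<1/\gamma$. Let $f_0\ge0$ and $0\le A\le1$ be Borel functions with $f_0+2\varepsilon A\le4\varepsilon$. Put $N=n+\lceil2n/\log^3n\rceil$. In either model, for every strategy and every large $n$, some $\varphi\in\Phi_N$ satisfies*
$$P_{f_0+A\varphi}[\varphi(X(n))>\varepsilon]\ge\exp\Big\{-(1+o(1))\frac{b^2}{2\sigma_*^2\theta^2}\,\frac n{\log^2n}\Big\}.$$

**Proof.** Let $Q$ be the law of the first $n$ steps and of $X(n)$ when $y(t)$ is generated, in the given model, with mean
$$f_0(x(t))+A(x(t))h(t).$$
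This is well defined, since $h(t)$ is known once $x(t)$ has been chosen.

Complete the sequence by setting $x(t)=X(n)$ for $n<t\le N$. By Lemma 3(i), there is a deterministic $V=(1+o(1))b^2n/(\theta^2\log^2n)$ such that, for large $n$, the events
$$E_\varphi=\Big\{\sum_{t\le n}\big(h(t)-\varphi(x(t))\big)^2\le V,\ \ \varphi(X(n))>\varepsilon\Big\},\qquad\varphi\in\Phi_N,$$
cover the sample space. Choose $\varphi$ with $Q(E_\varphi)\ge1/|\Phi_N|$. Write $P=P_{f_0+A\varphi}$ and $dQ/dP=\Lambda=\prod_{t\le n}\Lambda_t$, where $\Lambda_t$ is the likelihood ratio of $y(t)$.

We claim that, for $0<\lambda\le1$,
$$E_Q[\Lambda_t^\lambda\mid\text{past},x(t)]\le\exp\Big\{\frac{\lambda(1+\lambda)}{2\sigma_*^2}\big(h(t)-\varphi(x(t))\big)^2\Big\}. \tag{3.3}$$
In the Gaussian model this follows by direct integration, using $A\le1$.

In the two-valued model, put $\omega=4\varepsilon/\sigma$. The two means lie in $[0,4\varepsilon]$; let $\Delta$ be their difference. Then $\Lambda_t\ge1-\omega$ and, conditionally,
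$$E_P(\Lambda_t-1)^2\le\frac{\Delta^2}{\sigma^2(1-\omega)}.$$
For $z\ge1-\omega$, Taylor's theorem gives
$$z^{1+\lambda}\le1+(1+\lambda)(z-1)+\frac{\lambda(1+\lambda)}{2(1-\omega)}(z-1)^2.$$
Since $E_Q\Lambda_t^\lambda=E_P\Lambda_t^{1+\lambda}$ and $\sigma(1-\omega)=\sigma_*$, (3.3) follows.

By (3.3), dividing $\Lambda_t^\lambda$ by its bound and multiplying over $t$ produces a $Q$-supermartingale. Therefore
$$E_Q[\Lambda^\lambda;E_\varphi]\le\exp\{\lambda(1+\lambda)V/(2\sigma_*^2)\}.$$
Hölder's inequality gives
$$Q(E_\varphi)\le P(E_\varphi)^{\lambda/(1+\lambda)}\,E_Q[\Lambda^\lambda;E_\varphi]^{1/(1+\lambda)}.$$
Combining these bounds,
$$-\log P(E_\varphi)\le(1+\lambda)\frac V{2\sigma_*^2}+\Big(1+\frac1\lambda\Big)\log|\Phi_N|.$$
Take $\lambda=(\log n)^{-1/2}$. By Lemma 3(ii), the last term is $o(n/\log^2n)$. □

With $f_0=0$ and $A=1$, the Proposition already gives a lower bound at *every* large $n$. It uses a $C^\infty$ objective that depends on $n$, has norm $o(1)$, and is minimal on all but $o(1)$ of the domain. To obtain one fixed objective, we superpose a sequence of these examples.

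**Proof of Theorem 2.** Let $\mu$ be a mixture, with positive weights, of the laws under $P_0$ of all the points the strategy queries, over all times and horizons. Choose a Lebesgue-null Borel set $Z$ outside which $\mu$ is absolutely continuous.

For objectives with values in $[0,4\varepsilon]$, the laws of any finite experiment are mutually absolutely continuous. So, for a fixed objective and horizon, the probability of querying a Borel subset of $D\setminus Z$ tends to zero uniformly with the measure of that subset.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\varepsilon]$ and $0$ on $[2\varepsilon,\infty)$. We construct
$$f_0=2\varepsilon\,1_Z,\qquad f_j=f_{j-1}+\chi(f_{j-1})\,\varphi_j,$$
where each $\varphi_j$ is smooth with values in $[0,2\varepsilon]$. Any such sequence is nondecreasing and bounded by $4\varepsilon$. Each $f_j$ equals $2\varepsilon$ on $Z$ and agrees with a smooth function off $Z$. Moreover, $\varphi_j(x)>\varepsilon$ implies $f_j(x)>\varepsilon$.

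At stage $j$, apply the Proposition with base function $f_{j-1}$ and $A=\chi(f_{j-1})$, taking $b$ close to $\varepsilon$ and $\theta$ close to $1/\gamma$. Lemma 3(iii) applies because $A$ agrees almost everywhere with a fixed smooth function. We may thus choose $n_j>n_{j-1}$ and $\varphi_j$ so that
$$\pi_j:=P_{f_j}[f_j(X(n_j))>\varepsilon]\ge\exp\Big\{-\Big(\frac{\gamma^2\varepsilon^2}{2\sigma_*^2}+\frac1j\Big)\frac{n_j}{\log^2n_j}\Big\},$$
so that $\|f_j-f_{j-1}\|\le2^{-j}\zeta$, and so that $\{\varphi_j\ne0\}$ has measure at most $2^{-j}\min(\zeta,\zeta_1,\dots,\zeta_{j-1})$.

Then choose $\zeta_j>0$ so small that, under $P_{f_j}$ with horizon $n_j$, each Borel subset of $D\setminus Z$ of measure at most $\zeta_j$ is queried with probability at most $\pi_j/2$.

Let $f=\lim f_j$. Then $\|f\|\le\zeta$, and $f$ vanishes outside a set of measure at most $\zeta$. In particular, $f_{\min}=0$.

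The set $\{f\ne f_j\}$ lies in $D\setminus Z$ and has measure at most $\zeta_j$. The experiments under $f$ and $f_j$ agree until this set is queried, and $f\ge f_j$. Hence
$$P_f[f(X(n_j))>\varepsilon]\ge\pi_j/2\qquad\text{for every }j,$$
which proves the theorem. □

## 4. Consequences for familiar classes

For Gaussian noise and $\gamma<\infty$, Theorems 1 and 2 together give
$$\max_{\text{strategies}}\ \inf_f\ I(f,\varepsilon)=\frac{\gamma^2\varepsilon^2}{2\sigma^2}, \tag{4.1}$$
where $f$ ranges over the bounded Borel members of $B^s_{p,r}$.

Table 1 lists some cases. It uses the standard identity $H^s=B^s_{2,2}$ and the inclusion $B^s_{p,r}\subset W^{j,p}$ for $s>j$ (Triebel (1983)). The row for bounded variation follows from the case $W^{1,1}$.

**Table 1.** The optimal constant in (4.1), in units of $\varepsilon^2/(2\sigma^2)$

| Bounded Borel objectives in | $\gamma^2$ |
|---|---|
| No smoothness class | $1$ |
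| Bounded variation, $d\ge2$ | $1$ |
| $W^{j,p}$ with $jp<d$, or $H^s$ with $s<d/2$ | $1$ |
| $B^{d/p}_{p,\infty}$ | $(1+1/p)^2$ |
| $H^{d/2}$ | $4$ |
| $B^{d/p}_{p,p}$, $p>1$ | $(p/(p-1))^2$ |
| $H^s$ with $s>d/2$ | $\infty$ |

The proofs explain the constant. About $n^{1/\gamma}$ stratified points suffice to include good ones with overwhelming probability. The boundary must then rise by $\varepsilon$ while the sample size grows by this same factor. Its slope is about $\gamma\varepsilon/\log n$, and the exponent is $n/(2\sigma^2)$ times the square of that slope. Theorem 2 shows that adaptive refinement and pooling of neighbouring measurements cannot improve on this.

Yakowitz and Kollier describe the full standing-number problem as a minimization in sixty variables. In that dimension, knowing that an objective has 29 square-integrable derivatives leaves the optimal guarantee unchanged. A thirtieth multiplies it by four, and a thirty-first permits any exponent $o(n)$. These are statements about function classes; we make no claim about the particular blackjack objective.

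Some limitations remain. The results are asymptotic, and the algorithm has not been tuned for moderate $n$. For a single fixed objective the lower bound is proved along a subsequence, and the construction alters the objective on a null set when the strategy samples from singular laws. For two-valued observations our bounds differ by the factor $(1-4\varepsilon/\sigma)^{-2}$, and we have not found the exact constant at fixed $\varepsilon$.
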